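# Convex Hulls and Irreducible Glivenko–Cantelli Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much the fat-shattering dimension of a convex class can be reduced by writing the class inside the convex hull of another one. For every $p\ge1$ we construct a convex symmetric class with $\mathrm{fat}_\varepsilon\le40\varepsilon^{-p}$ such that every uniform Glivenko–Cantelli class generating it has $\mathrm{fat}_\varepsilon\ge(2\varepsilon)^{-p}-2$ at every scale. The same bound holds for networks of convex combinations and 1-Lipschitz gates of any fixed depth and arity, and an approximation error $\delta$ only changes $\varepsilon$ to $\varepsilon+\delta$. The range of $p$ is optimal. A bounded convex symmetric class with $\mathrm{fat}_\varepsilon=O(\varepsilon^{-p})$ has a generator of dimension at most one if $p<1/2$, and of dimension at most $(\frac{2p-1}{1-p}+o(1))\log_2(1/\varepsilon)$ if $1/2\le p<1$. The constant in the last estimate cannot be improved.**

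***Index Terms*—Convex hulls, discrepancy, fat-shattering dimension, phase transitions, Rademacher averages.**

## I. Introduction

LARGE classes of functions are usually analyzed by building them from small ones. Rademacher averages do not change when one takes a convex hull, and they behave well under Lipschitz maps [7]. A combinatorial estimate for a simple class therefore gives a sample complexity estimate for the classes built from it.

Our question concerns the limits of this method. Given a convex class $F$, how small can the fat-shattering dimension of a class $G$ be if

$$F\subset\overline{\mathrm{absconv}}(G)?\tag{1.1}$$

The starting point is the following result of Mendelson.

*Theorem 1.1 [17, Corollary 4.7]:* If $G$ is uniformly bounded and $\mathrm{fat}_\varepsilon(G)=O(\varepsilon^{-q})$ for some $q\neq2$, then $\mathrm{fat}_\varepsilon(\mathrm{absconv}(G))=O(\varepsilon^{-\max\{2,q\}})$.

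Suppose that $\mathrm{fat}_\varepsilon(F)$ has order $\varepsilon^{-p}$. If $p>2$, Theorem 1.1 shows that (1.1) cannot lower the exponent. If $p<2$ it gives no obstruction, and the saving can be very large: convex hulls of Vapnik–Chervonenkis (VC) classes attain exponents arbitrarily close to $2$ [2].

Dudley [10] compared conditions of the form (1.1) with other sufficient conditions for the universal central limit theorem. The entropy of convex hulls was then estimated sharply in [5], [9], [21]. The underlying bounds in terms of the fat-shattering dimension were sharpened in [18], [19] and, at the optimal scale, in [3]. These estimates bound the hull in terms of $G$. For $p<2$ they do not force the dimension of $G$ even to be unbounded.

We show that classes which admit no saving beyond a constant factor exist for every $p\ge1$, including the endpoint, and for no smaller exponent.

In Section III we construct, for every $k\ge2$, a class of sets with two properties. It contains arbitrarily large, almost $k$-wise independent random samples. Yet the fat-shattering dimension of its convex hull is at most $40k/\varepsilon$, the same order as for unions of $k$ intervals.

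In Section IV we deduce the main result, Theorem 4.1. For every $p\ge1$ there is a convex symmetric class $F_p$ such that

$$\mathrm{fat}_\varepsilon(F_p)\le40\varepsilon^{-p}\qquad\text{and}\qquad \mathrm{fat}_\varepsilon(G)\ge(2\varepsilon)^{-p}-2$$

for every $\varepsilon>0$ and every uniform Glivenko–Cantelli class $G$ that generates $F_p$. One may replace the convex hull by a network of fixed depth and arity with 1-Lipschitz gates. One may also allow an error $\delta$, at the price of replacing $\varepsilon$ by $\varepsilon+\delta$ on the right of the second inequality. The constants do not depend on the depth, the arity, or the uniform bound on $G$.

In Section V we prove that the construction is optimal. A bounded convex symmetric class with $\mathrm{fat}_\varepsilon=o(1/\varepsilon)$ can be approximated, to any accuracy, by the convex hull of a class of dimension at most one. For exact generation and $\mathrm{fat}_\varepsilon=O(\varepsilon^{-p})$, dimension one suffices if $p<1/2$. If $1/2<p<1$, the best general bound is

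$$\left(\frac{2p-1}{1-p}+o(1)\right)\log_2\frac1\varepsilon,$$

and the matching lower bound holds along a sequence of scales.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $|v|$ for the Euclidean norm of a vector. The set of functions from $\Omega$ to $[-1,1]$ is $B(L_\infty(\Omega))$. The class $\mathrm{absconv}(G)$ consists of the finite sums $\sum a_ig_i$ with $g_i\in G$ and $\sum|a_i|\le1$. Measures on $\Omega$ or on a class are finitely supported, and $N(\varepsilon,G,L_2(\mu))$ is the covering number. The letters $c,C$ denote positive constants, which in Section V may depend on $p$ and on the classes under discussion.

A finite set $X$ is *$\varepsilon$-shattered* by $F$ if there are levels $(s_x)_{x\in X}$ such that, for each $I\subset X$, some $f_I\in F$ satisfies $f_I(x)\ge s_x+\varepsilon$ on $I$ and $f_I(x)\le s_x-\varepsilon$ on $X\setminus I$. The supremum of the sizes of such sets is $\mathrm{fat}_\varepsilon(F)$.

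By a *GC class* we mean a uniformly bounded class whose fat-shattering dimension is finite at every scale. Under the usual measurability assumptions, this is the uniform Glivenko–Cantelli property [1]. A *chain* is a class that is totally ordered by the pointwise order. It has dimension at most one at every scale.

*Definition 2.1:* A class $H$ *$\delta$-approximates* $F$ if, for every $f\in F$, every finite $X\subset\Omega$ and every $\delta'>\delta$, some $h\in H$ satisfies $\max_X|f-h|\le\delta'$. A GC class $G$ *generates* $F$ if $\mathrm{absconv}(G)$ $0$-approximates $F$.

Thus the closure in (1.1) is pointwise. Our upper bounds also hold with the uniform closure.

*Definition 2.2:* Fix an arity $b\ge1$ and put $\mathcal N_{0,b}(G)=G$. Let $\mathcal N_{d+1,b}(G)$ be the absolutely convex hull of all functions $\varphi(h_1,\dots,h_b)$, where $h_i\in\mathcal N_{d,b}(G)$ and $\varphi:\mathbb R^b\to\mathbb R$ is 1-Lipschitz for the maximum norm.

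The number of terms in the convex combinations is unrestricted, and $\mathrm{absconv}(G)\subset\mathcal N_{1,1}(G)$.

*Lemma 2.3 [17, Theorem 4.11]:* If $X$ is $\varepsilon$-shattered by $F$, then for every $a\in\mathbb R^X$,

$$\sup_{f\in F}\Big|\sum_{x\in X}a_xf(x)\Big|\ge\varepsilon\|a\|_1.$$

*Theorem 2.4 [18]:* If $G$ is bounded by $M$, then for every probability measure $\mu$ and every $0<\varepsilon<M$,

$$\log N(\varepsilon,G,L_2(\mu))\le C\,\mathrm{fat}_{c\varepsilon}(G)\log(2M/\varepsilon).$$

The following facts are needed only in Section V.

*Theorem 2.5:*

1) [14] Let $A$ be a finite real matrix. Suppose that $(\sqrt{\alpha_i}A_{ij}\sqrt{\beta_j})$ has trace norm at most $\gamma$ for all probability vectors $\alpha,\beta$. Then $A_{ij}=\langle u_i,v_j\rangle$ for vectors with $|u_i|\le1$ and $|v_j|\le\gamma$.

2) [12] There are at most $Cm$ vectors $z_i\in\mathbb R^m$ such that $|u|\le\sum_i|\langle u,z_i\rangle|\le2|u|$ for every $u\in\mathbb R^m$.

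3) [6] Let $K\subset\mathbb R^m$ be a convex body of standard Gaussian measure at least $1/2$. Every finite family of vectors of norm at most one has a signed sum in $5K$.

## III. Almost Independent Samples with a Small Convex Hull

*Theorem 3.1:* Let $L\ge k\ge2$. There are disjoint finite sets $Y_1,\dots,Y_L$, each of size at least $L$, and a random set $w=\{\xi_1,\dots,\xi_L\}$ with $\xi_j\in Y_j$, having the following properties.

1) For every $J\subset[L]$ with $|J|\le k$ and all $y_j\in Y_j$,

$$\Pr\{\xi_j=y_j\text{ for all }j\in J\}\le\Big(1+\frac1L\Big)\prod_{j\in J}|Y_j|^{-1}.\tag{3.1}$$

2) For every $X\subset\bigcup_jY_j$ there is $a\in[-1,1]^X$ such that

$$\|a\|_1\ge\frac{|X|}4\qquad\text{and}\qquad\Big|\sum_{x\in w\cap X}a_x\Big|\le10k\quad\text{for every value of }w.\tag{3.2}$$

We call the sets $Y_j$ columns. Their sizes will increase very rapidly, so that a given $X$ has one critical column. The earlier columns contain less than half of $X$ and can be ignored. On the later columns, $X$ is so small that the construction looks sparse.

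### A. The Construction

Put $\kappa=k+1$. We choose integers $Q_1,\dots,Q_L\ge L$ successively and set

$$Y_j=\{j\}\times[Q_1]\times\dots\times[Q_j],\qquad n_\ell=2\sum_{j<\ell}|Y_j|.$$

Note that $n_\ell$ is known before $Q_\ell$ is chosen. An *$\ell$-block* is a tuple $(j;c_1,\dots,c_\ell)$ with $j\ge\ell$ and $c_i\in[Q_i]$. We identify it with the set of points of $Y_j$ that begin with this tuple.

Take a rooted tree of depth $L$ in which each node of depth $\ell-1$ has $Q_\ell^\kappa$ children. Each node $u$ of depth $\ell\ge1$ carries digits $c(u,j)\in[Q_\ell]$ for $\ell\le j\le L$. If $u_1,\dots,u_\ell=u$ is the path to $u$, we call $u$ *incident* with the blocks

$$(j;c(u_1,j),\dots,c(u_\ell,j)),\qquad \ell\le j\le L.$$

The block with $j=\ell$ is a single point, denoted by $x(u)$. Finally, choose a leaf uniformly at random, let $u_1,\dots,u_L$ be the path to it, and put $\xi_j=x(u_j)$.

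*Lemma 3.2:* The integers and the digits can be chosen so that the following hold for every $\ell$.

a) Fix a node of depth $\ell-1$, a set $J\subset\{\ell,\dots,L\}$ with $|J|\le k$, and a digit for each $j\in J$. The fraction of children of the node that carry these digits is at most $(1+\frac1{2L^2})Q_\ell^{-|J|}$.

b) If $U$ is a set of nodes of depth $\ell$ and $V$ is a set of at most $n_\ell$ $\ell$-blocks, the number of incidences between them satisfies

$$I(U,V)\le|V|+\kappa|U|.\tag{3.3}$$

*Proof:* Fix the earlier levels. Choose the digits of level $\ell$ independently and uniformly in $[Q]$, and let $Q\to\infty$.

Part a) involves polynomially many binomial variables, each with mean at least $Q$. By Chernoff's inequality it holds with probability tending to one.

Suppose that $(U,V)$ violates (3.3). It still does so after we delete the nodes having at most $\kappa$ incidences with $V$. If more than $|V|+1$ nodes remain, any $|V|+1$ of them give a violation. Hence we may assume that $|U|\le n_\ell+1$.

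For given sizes $|U|=m$ and $|V|=v$, there are $O(Q^{\kappa m+v})$ choices of $U$, $V$ and $\kappa m+v+1$ pairs in $U\times V$. Each pair, to be an incidence, prescribes one random digit. Two distinct pairs concerning the same digit cannot both be incidences. The probability that all the chosen pairs are incidences is therefore at most $Q^{-\kappa m-v-1}$. The number of sizes $(m,v)$ does not depend on $Q$, so b) fails with probability $O(1/Q)$. □

Multiplying the bounds in a) along the tree proves (3.1), since $(1+\frac1{2L^2})^L\le1+\frac1L$.

### B. The Balancing Estimate

We turn to (3.2). Fix $X$ with $|X|=n\ge1$. Let $\ell_0$ be the largest $\ell\le L$ with $n_\ell<n$, and put $X'=X\cap\bigcup_{j\ge\ell_0}Y_j$. Then $|X'|\ge n/2$.

Call a block *occupied* if it meets $X$. For $\ell>\ell_0$ there are at most $n\le n_\ell$ occupied $\ell$-blocks, so (3.3) applies to every set of them.

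For a node $u$ of depth greater than $\ell_0$, let $\deg u$ be the number of occupied blocks incident with $u$. Put $h(u)=1$ if $x(u)\in X$, and $h(u)=0$ otherwise. Every child $v$ of $u$ satisfies

$$\deg v\le\deg u-h(u).\tag{3.4}$$

Call $u$ *heavy* if $\deg u>4\kappa$, and *active* if it is heavy and $h(u)=1$. By (3.4), the heavy nodes form a forest whose roots have depth $\ell_0+1$. The point of the next lemma is that its bound does not depend on $L$.

*Lemma 3.3:* There are at most $2n$ active nodes.

*Proof:* Consider the incidences with occupied blocks at a level $\ell>\ell_0$. By (3.3) and Hall's theorem, each can be charged to one of its two ends so that a block receives at most one charge and a node at most $\kappa$.

For an occupied $\ell$-block $B$ in a column $j>\ell$, let $1+e(B)$ be the number of occupied $(\ell+1)$-blocks inside $B$. In each column the sum of $e(B)$ over all levels telescopes, and thus $\sum_Be(B)\le n$. Let $e(u)$ be the sum of $e(B)$ over those blocks $B$ of this kind whose incidence with $u$ is charged to $B$. Then $\sum_ue(u)\le n$.

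We claim that if a heavy node $u$ has $m\ge1$ heavy children $v_1,\dots,v_m$, then

$$\sum_{i=1}^m\deg v_i\le\deg u-h(u)+e(u)+4\kappa(m-1).\tag{3.5}$$

For $m=1$ this follows from (3.4). Let $m\ge2$. Every occupied block incident with a child lies inside an occupied block incident with $u$. At most $\kappa$ of these incidences are charged to $u$, and their columns contribute at most $\kappa m$ to the left side of (3.5).

In the other columns, the relevant blocks of the next level form a set $V$ with $|V|\le\deg u-h(u)+e(u)$. By (3.3), they contribute at most $|V|+\kappa m$. Since $2\kappa m\le4\kappa(m-1)$, the claim follows.

Sum (3.5) over the nodes of the heavy forest that are not leaves of that forest. The numbers $m-1$ add up to the number of leaves minus the number of roots. After cancellation,

$$\sum_{\text{leaves}}(\deg u-4\kappa)+\sum_{\text{nonleaves}}h(u)\le n+\sum_{\text{roots}}(\deg u-4\kappa)\le2n.$$

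The last inequality is (3.3) applied to the roots. Each leaf satisfies $\deg u-4\kappa\ge1\ge h(u)$, which proves the lemma. □

*Proof of Theorem 3.1:* It remains to find $a$. We use an extreme point, as in [8].

Define the rank of an active node to be the number of active nodes on the path to it, itself included. Some residue class modulo $8$ contains the ranks of at most $n/4$ active nodes. For each node $u$ in that class, impose the equation

$$\sum_{v\text{ active, on the path to }u}a_{x(v)}=0.$$

Let $a$ be an extreme point of the set of solutions in $[-1,1]^{X'}$, extended by zero to $X$. At most $n/4$ of its coordinates in $X'$ have modulus less than one. Hence $\|a\|_1\ge n/4$.

Now fix a path from the root to a leaf of the whole tree, and let $w$ be the corresponding set. Column $\ell_0$ contributes at most $1$ to $|\sum_{w\cap X}a_x|$. The heavy nodes of the path contribute at most $7$, because the equations cancel all the active nodes except at most the last seven.

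If $u$ is the first node of the path that has depth greater than $\ell_0$ and is not heavy, the remaining points of $w\cap X'$ lie in distinct occupied blocks incident with $u$. There are at most $4\kappa$ of them. The total is at most $4k+12\le10k$. □

## IV. Irreducible Classes

Let $\Omega_{k,L}$ be the union of the columns in Theorem 3.1, and let $W_{k,L}$ be the family of values of $w$. On the disjoint union $\Omega$ of the sets $\Omega_{k,L}$, define

$$F_p=\mathrm{absconv}\{k^{-1/p}\chi_w:\ L\ge k\ge2,\ w\in W_{k,L}\},$$

where $\chi_w$ is the indicator of $w$.

*Theorem 4.1:* Let $p\ge1$. Then $\mathrm{fat}_\varepsilon(F_p)\le40\varepsilon^{-p}$ for every $\varepsilon>0$. If $G$ is a GC class and $\mathcal N_{d,b}(G)$ $\delta$-approximates $F_p$ for some $d$, $b$ and $\delta\ge0$, then

$$\mathrm{fat}_\varepsilon(G)\ge(2\varepsilon+2\delta)^{-p}-2\qquad\text{for every }\varepsilon>0.$$

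In particular, every generator of $F_p$ satisfies this inequality with $\delta=0$.

### A. Separation and Shattering

We use only one property of networks.

*Lemma 4.2:* For each $h\in\mathcal N_{d,b}(G)$ there is a probability measure $\lambda$ on $G$ such that, for all $x,y$ and all $q\ge1$,

$$|h(x)-h(y)|^q\le b^d\int|g(x)-g(y)|^q\,d\lambda(g).$$

*Proof:* Use induction on $d$. A gate satisfies $|\varphi(z)-\varphi(z')|^q\le\sum_{i\le b}|z_i-z_i'|^q$, so we may average the measures of its inputs at the cost of a factor $b$. For an absolutely convex combination, mix the measures in proportion to the moduli of the coefficients and apply Jensen's inequality. □

The next proof combines a partition into cells on which functions are nearly constant, as in regularity lemmas for VC classes [15], with Erdős's argument for finding a box in a dense hypergraph [11].

*Theorem 4.3:* Let $k\ge2$, let $s,\theta>0$, and let $G$ be a GC class on $\Omega$. Suppose that for every $L\ge k$ and every $w\in W_{k,L}$ there is a probability measure $\lambda_w$ on $G$ such that

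$$\lambda_w\{g:|g(x)-g(y)|\ge s\}\ge\theta\qquad(x\in w,\ y\in\Omega_{k,L}\setminus w).\tag{4.1}$$

Then $\mathrm{fat}_\varepsilon(G)\ge k$ for every $\varepsilon<s/2$.

*Proof:* Let $G$ be bounded by $M$. Put $\tau=s/2-\varepsilon$ and $T=\tau\mathbb Z\cap[-M-\tau,M+\tau]$, and define

$$\beta=\frac{\theta}{4|T|},\qquad\alpha=\frac{\beta^k}4,\qquad\eta=\min\Big\{\frac\theta8,\frac{\alpha^{2^k}}{k2^{k+1}}\Big\}.$$

These numbers do not depend on $L$, which will be large. Let $\mu_j$ be uniform on $Y_j$, let $\mu=L^{-1}\sum_j\mu_j$, and let $\nu_w$ be uniform on $w$.

*Step 1: A partition.* By Theorem 2.4, $G$ has a $(\tau\eta^2/2)$-net in $L_2(\mu)$ whose size is bounded independently of $L$. Round its members to the nearest values in $T$. By Markov's inequality, each $g\in G$ has a rounded approximant $\tilde g$ such that

$$D_g=\{|g-\tilde g|>\tau\}\quad\text{satisfies}\quad\mu(D_g)\le\eta^2.$$

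All the approximants are constant on the cells of one partition of $\Omega_{k,L}$ into at most $K$ cells, with $K$ independent of $L$. Call a cell $A$ *regular for $g$* if $\mu(D_g\mid A)\le\eta$. The other cells have total measure at most $\eta$.

For a cell $A$, put $Z_j=\chi_A(\xi_j)-\mu_j(A)$. By (3.1), the law of each pair $(\xi_i,\xi_j)$, $i\ne j$, is within $2/L$ of $\mu_i\otimes\mu_j$ in the $\ell_1$ norm. Thus $|\mathbb EZ_iZ_j|\le2/L$, and $\mathbb E(\nu_w(A)-\mu(A))^2\le3/L$. Therefore

$$\Delta(w)=\sum_A|\nu_w(A)-\mu(A)|\quad\text{satisfies}\quad\mathbb E\Delta(w)\le K\sqrt{3/L}.$$

*Step 2: Many points of $w$ are exceptional.* Given $w$, choose $x$ according to $\nu_w$, and choose $y$ according to $\mu$ conditioned on the cell of $x$. Choose $g$ according to $\lambda_w$, independently of $(x,y)$ given $w$.

Given $(w,g)$, the law of $y$ differs from $\mu$ by at most $\Delta(w)$ on every set. Consider the event that $y\in w\cup D_g$ or that the cell of $y$ is not regular for $g$. Since $\mu(w)\le1/L$, its probability is at most

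$$L^{-1}+\eta^2+\eta+K\sqrt{3/L}\le\theta/2$$

for large $L$. By (4.1), with probability at least $\theta$ either $y\in w$ or $|g(x)-g(y)|\ge s$. Also, $\tilde g(x)=\tilde g(y)$. Hence, with probability at least $\theta/2$, the cell of $x$ is regular for $g$ and $|g(x)-\tilde g(x)|\ge s-\tau$.

It follows that there are $z\in T$ and a sign $\sigma$ such that, with probability at least $\beta$,

$$\text{the cell of }x\text{ is regular for }g,\qquad\tilde g(x)=z,\qquad\sigma(g(x)-z)\ge s-\tau.\tag{4.2}$$

Let $E\subset\Omega_{k,L}^k$ be the set of tuples whose entries all satisfy (4.2) for one common $g\in G$. Take independent uniform indices $j_1,\dots,j_k\in[L]$. Jensen's inequality gives

$$\Pr\{(\xi_{j_1},\dots,\xi_{j_k})\in E\}\ge\beta^k.$$

An index is repeated with probability at most $k^2/L$. By (3.1), $\beta^k\le k^2/L+2\mu^k(E)$, so $\mu^k(E)\ge\alpha$ for large $L$.

*Step 3: A shattered set.* Choose cells $A_1,\dots,A_k$ such that $E$ has relative measure at least $\alpha$ in their product. For each tuple in $E$, fix a function $g$ that witnesses its membership.

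Draw $y_i^0,y_i^1$ from $\mu(\cdot\mid A_i)$, all independently. For $\omega\in\{0,1\}^k$, put $y^\omega=(y_i^{\omega_i})_{i\le k}$. By $k$ applications of the Cauchy–Schwarz inequality, all the $y^\omega$ belong to $E$ with probability at least $\alpha^{2^k}$.

When $y^\omega\in E$, its witness $g_\omega$ depends only on $y^\omega$, and every $A_i$ is regular for it. Hence

$$\Pr\{y^\omega\in E\text{ and }y_i^{1-\omega_i}\in D_{g_\omega}\}\le\eta.$$

Since $k2^k\eta<\alpha^{2^k}$, there is an outcome in which every $y^\omega$ belongs to $E$ and none of these events occurs. For this outcome, $\sigma(g_\omega(y_i^1)-z)$ is at least $s-\tau$ if $\omega_i=1$ and at most $\tau$ if $\omega_i=0$. The gap is $2\varepsilon$. Thus $y_1^1,\dots,y_k^1$ are distinct and $\varepsilon$-shattered. □

### B. The Main Estimate

*Proof of Theorem 4.1:* Let $X$ be $\varepsilon$-shattered by $F_p$. It can meet $\Omega_{k,L}$ only if $k^{-1/p}\ge\varepsilon$. Apply (3.2) to each $X\cap\Omega_{k,L}$ and join the resulting vectors. By Lemma 2.3, and since $p\ge1$,

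$$\frac{\varepsilon|X|}4\le\max_{k\le\varepsilon^{-p}}10k^{1-1/p}\le10\varepsilon^{1-p}.$$

This is the upper bound.

For the lower bound, it suffices to prove that $\mathrm{fat}_\varepsilon(G)\ge k$ whenever $k\ge2$ and $k^{-1/p}>2\varepsilon+2\delta$. Choose $s,s'$ with

$$2\varepsilon<s<s'<k^{-1/p}-2\delta.$$

Let $w\in W_{k,L}$. Approximating $k^{-1/p}\chi_w$ on $\Omega_{k,L}$, we find $h\in\mathcal N_{d,b}(G)$ with $|h(x)-h(y)|\ge s'$ for all $x\in w$ and $y\in\Omega_{k,L}\setminus w$. Let $\lambda_w$ be the measure of Lemma 4.2, and let $M$ bound $G$. For these $x$ and $y$,

$$(s')^q\le b^d\Big(s^q+(2M)^q\lambda_w\{g:|g(x)-g(y)|\ge s\}\Big).$$

Fix $q\ge1$ with $(s'/s)^q\ge2b^d$. Then (4.1) holds with $\theta=(s/2M)^q$, which does not depend on $L$ or $w$. Theorem 4.3 completes the proof. □

*Remark 4.4:* If the gates are $\Lambda$-Lipschitz, the same proof applies to $\Lambda^dG$. Only the scale changes, by the factor $\Lambda^d$.

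### C. Rademacher Averages

As in [17], let

$$R_n(F)=\sup_{x_1,\dots,x_n}n^{-1/2}\,\mathbb E\sup_{f\in F}\Big|\sum_{i=1}^nr_if(x_i)\Big|,$$

where the $r_i$ are independent random signs. If $G$ generates $F$, the estimate of Rudelson and Vershynin [19] gives

$$R_n(F)\le R_n(G)\le C\int_0^\infty\sqrt{\min\{n,\mathrm{fat}_t(G)\}}\,dt.\tag{4.3}$$

At the exponent $2$, this bound can lose a factor $\log n$ for every choice of generator.

*Corollary 4.5:* The sequence $R_n(F_2)$ is bounded. For every generator $G$ of $F_2$, the integral in (4.3) is at least $c\log n$.

*Proof:* By (3.2) and Lemma 2.3, the family $\bigcup_LW_{k,L}$ has VC dimension at most $80k$. Suppose that $m_k$ points of the sample lie in $\bigcup_L\Omega_{k,L}$, and let $S_k$ be the supremum of $|\sum_ir_i\chi_w(x_i)|$ over this family. The chaining bound for VC classes [21] gives $\mathbb ES_k^2\le Ckm_k$. Hence

$$\mathbb E\sup_kk^{-1/2}S_k\le\Big(C\sum_km_k\Big)^{1/2}=\sqrt{Cn}.$$

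The second assertion follows by integrating the lower bound of Theorem 4.1. □

## V. Below the Critical Rate

### A. Optimality of the Rate $1/\varepsilon$

Generators of small dimension will be obtained by shifting functions to different heights.

*Lemma 5.1:* Let $A_1,A_2,\dots$ be finite classes, where $A_i$ is bounded by $\rho_i>0$ and $\sum\rho_i<\infty$. There is a GC class $G$ with $\bigcup A_i\subset\mathrm{absconv}(G)$ such that, whenever $G$ $\varepsilon$-shatters $m\ge2$ points,

$$\binom m{\lfloor m/2\rfloor}\le\max\{|A_i|:2\rho_i\ge\varepsilon\}.$$

If every $A_i$ is a singleton, then $G$ is a chain.

*Proof:* Put $M=2\sum\rho_i$. Place intervals of lengths $2\rho_i$ consecutively in $[0,M]$, and let $t_i$ be their midpoints. Let $G$ consist of the constant $2M$ and the functions $2(g+t_i)$ with $g\in A_i$. Then $\bigcup A_i\subset\mathrm{absconv}(G)$.

Members of $G$ that come from different classes $A_i$ are comparable pointwise, and $2M$ is comparable with all of them. On the other hand, the difference of two shattering functions $f_I$ with $|I|=\lfloor m/2\rfloor$ takes a value at least $2\varepsilon$ and a value at most $-2\varepsilon$. All these functions therefore come from a single $A_i$, and $2\rho_i\ge\varepsilon$. □

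*Theorem 5.2:* Let $F\subset B(L_\infty(\Omega))$ be convex and symmetric, with $\liminf_{\varepsilon\to0}\varepsilon\,\mathrm{fat}_\varepsilon(F)=0$. For every $\delta>0$ there is a finite bounded chain whose absolutely convex hull $\delta$-approximates $F$.

*Proof:* By Lemma 5.1 it suffices to show that $F$ is totally bounded in the uniform norm. Suppose that it contains infinitely many functions at mutual distances greater than $2\rho>0$. Fix $n$ and a small $\eta>0$.

We can choose successively $h_i\in F$ and $x_i\in\Omega$ with $h_i(x_i)\ge\rho$ and $|h_i(x_j)|\le\eta$ for $j<i$. Indeed, take half the difference of two of the separated functions that nearly agree at the earlier points. By Ramsey's theorem we may pass to a subsequence along which all the numbers $h_i(x_j)$, $i<j$, lie in one interval of length $\eta$.

The functions $f_i=(h_{2i}-h_{2i+1})/2\in F$ then satisfy $f_i(x_{2i})\ge(\rho-\eta)/2$ and $|f_i(x_{2j})|\le\eta$ for $j\ne i$. If $\eta$ is small enough, the averages $n^{-1}\sum_{i\le n}\pm f_i$ shatter $n$ points at scale $\rho/(4n)$. As $n$ is arbitrary, this contradicts the assumption. □

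In contrast, by Theorem 4.1, a class whose hull $\delta$-approximates $F_1$ must have dimension at least of order $1/\delta$ at small scales.

### B. Generators of Logarithmic Dimension

*Theorem 5.3:* Let $0<p<1$, and let $F\subset B(L_\infty(\Omega))$ be convex and symmetric with $\mathrm{fat}_\varepsilon(F)=O(\varepsilon^{-p})$. If $p<1/2$, then $F$ is generated by a chain. If $p\ge1/2$, it has a generator $G$ with

$$\mathrm{fat}_\varepsilon(G)\le\Big(\frac{2p-1}{1-p}+o(1)\Big)\log_2\frac1\varepsilon.$$

The proof rests on the next lemma. Approximation by minors of maximal volume is classical; see [13], and [20] for recent estimates on widths by determinants. The passage from determinants to factorizations follows [16].

*Lemma 5.4:* Under the assumptions of Theorem 5.3, there are classes $G_j$, $j\ge1$, such that $|G_j|\le C2^j$, $G_j$ is bounded by $\rho_j=2^{j(1-1/p+o(1))}$, and $F$ lies in the uniform closure of $\mathrm{absconv}(\bigcup G_j)$.

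*Proof:* Regard $K(f,x)=f(x)$ as a matrix. The absolutely convex hull of the rows of an $m\times m$ submatrix $A$ has volume $2^m|\det A|/m!$, and it lies in a coordinate projection of $F$.

Put $\varepsilon_m=(\log(2m)/m)^{1/p}$. By Theorem 2.4, that projection is covered by $e^{Cm}$ Euclidean balls of radius $\varepsilon_m\sqrt m$. Comparing volumes gives $|\det A|\le(Cm\varepsilon_m)^m$. Hence there is a nonincreasing sequence $\gamma_n=n^{1-1/p+o(1)}$ such that every minor of order $m\ge n$ has modulus at most $(\gamma_n/2)^m$.

Fix $n$ and consider the ratios $|\det A|/\gamma_n^{\mathrm{order}(A)}$, counting the empty matrix with ratio one. Their supremum is finite. Choose $A$ whose ratio exceeds half of it. Then $A$ is invertible and has order less than $n$. If its rows and columns are indexed by $I$ and $J$, put

$$E_n(f,x)=K(f,x)-K(f,J)A^{-1}K(I,x).$$

Thus $K-E_n$ has rank less than $n$, and $E_1=K$. By Schur's formula, a minor of $E_n$ of order $m$ equals a bordered minor of $K$ divided by $\det A$. Its modulus is therefore at most $2\gamma_n^m$. In particular, $E_n\to0$ uniformly.

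Let $\alpha$ and $\beta$ be probability measures on $F$ and $\Omega$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $(\sqrt{\alpha_f}E_n(f,x)\sqrt{\beta_x})$. By the Cauchy–Binet formula, $(s_1\cdots s_m)^2$ is at most the sum of the squared minors of order $m$ of this matrix. That sum is at most $4\gamma_n^{2m}/(m!)^2$, so $s_m\le2e\gamma_n/m$.

Write $K=\sum_{j\ge1}K_j$, where $K_j=E_{2^{j-1}}-E_{2^j}$. The matrix $K_j$ has rank at most $2^{j+1}$. The sum of the $2^{j+1}$ largest singular values is a norm, so every weighted trace norm of $K_j$ is at most $Cj\gamma_{2^{j-1}}$. By Theorem 2.5, part 1), and compactness of the set of Gram matrices with bounded diagonal,

$$K_j(f,x)=\langle u_f,v_x\rangle,\qquad|u_f|\le1,\quad|v_x|\le Cj\gamma_{2^{j-1}}.$$

After orthogonal projections, these vectors lie in a space whose dimension is the rank of $K_j$.

Take vectors $z_i$ for this space from Theorem 2.5, part 2). By duality, $v_x=\sum_ig_i(x)z_i$ with $|g_i(x)|\le|v_x|$. Hence

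$$K_j(f,\cdot)=\sum_i\langle u_f,z_i\rangle g_i,\qquad\sum_i|\langle u_f,z_i\rangle|\le2.$$

Let $G_j$ consist of the functions $4j^2g_i$. Since $\sum_j1/(2j^2)<1$, these classes have the required properties. □

*Proof of Theorem 5.3:* If $p<1/2$, then $\sum_j|G_j|\rho_j<\infty$. Apply Lemma 5.1 to the individual functions.

If $p\ge1/2$, split $G_j$ into at most $\lceil1/(j^2\rho_j)\rceil$ groups, each of size at most

$$1+Cj^22^j\rho_j=2^{j(2-1/p+o(1))}.$$

The bounds of all the groups have a finite sum, so Lemma 5.1 applies. The condition $2\rho_j\ge\varepsilon$ implies $j\le(\frac p{1-p}+o(1))\log_2(1/\varepsilon)$. The estimate now follows from $\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$. □

### C. Sharpness of the Constant

*Theorem 5.5:* For $1/2<p<1$ there is a convex symmetric class $F$, bounded by one and with $\mathrm{fat}_\varepsilon(F)=O(\varepsilon^{-p})$, such that every generator $G$ satisfies

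$$\limsup_{\varepsilon\to0}\frac{\mathrm{fat}_\varepsilon(G)}{\log_2(1/\varepsilon)}\ge\frac{2p-1}{1-p}.$$

*Proof:* For each large integer $i$, put $n=2^i$, $m=i^3$ and $r=n^{1-1/p}/i^2$. Let $u\in\{-1,1\}^n$ be a random vector that has $2m$-wise independent uniform coordinates and at most $n^{2m}$ values. To obtain one, evaluate a random polynomial of degree less than $2m$ on the field with $n$ elements and keep one bit of each value.

On a copy $X_n$ of $\{-1,1\}^n$, define $f_u(x)=r\langle u,x\rangle/n$. Extend these functions by zero to the disjoint union of the $X_n$, and let $F$ be their absolutely convex hull.

*Step 1: The dimension of $F$.* The body $\{z:|\langle u,z\rangle|\le Ci^2\sqrt n\text{ for all values of }u\}$ has Gaussian measure at least $1/2$. Apply Theorem 2.5, part 3), to the vectors $x/\sqrt n$. For every $X\subset X_n$ we obtain signs $a_x$ such that $|\sum_{x\in X}a_xf_u(x)|\le Cn^{1-1/p}$ for all $u$. Also, the $f_u$ span a space of dimension at most $n$. By Lemma 2.3,

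$$\mathrm{fat}_\varepsilon(F)\le\sum_{n=2^i}\min\{n,Cn^{1-1/p}/\varepsilon\}\le C\varepsilon^{-p}.$$

*Step 2: The entropy of the dual class.* Let $G$ be a generator. We may assume that $\mathrm{fat}_\varepsilon(G)=O(\log(2/\varepsilon))$ as $\varepsilon\to0$. Fix a large $i$. Approximate each $f_u$ on $X_n$ to within $r/n$ by a sum $\sum_ga_u(g)g$ with $\sum_g|a_u(g)|\le1$. Let $\lambda$ be a probability measure on $G$ with $\lambda(g)\ge\mathbb E_u|a_u(g)|$.

Let $G^*$ be the class of functions $g\mapsto g(x)$, $x\in X_n$, and put $t=r/(12\sqrt m)$. We claim that

$$\log N(t,G^*,L_2(\lambda))>n/4.\tag{5.1}$$

Suppose not, and partition $X_n$ into at most $e^{n/4}$ cells according to a cover. Give $X_n$ the uniform measure. Let $P$ be the conditional expectation on the cells, and put $T=\mathrm{Id}-P$. Then $\int\|Tg\|_2^2\,d\lambda\le t^2$.

If a cell has measure $\pi$ and barycenter $z$, then $\pi e^{|z|^2}\le\mathbb Ee^{\langle z,x\rangle}\le e^{|z|^2/2}$, so $|z|^2\le2\log(1/\pi)$. Averaging over the cells, we see that the coordinate functions satisfy $\sum_l\|Px_l\|_2^2\le n/2$.

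For a function $g$ on $X_n$, put $v_g=\mathbb E_x[(Tg)(x)\,x]\in\mathbb R^n$. Bessel's inequality gives $|v_g|\le\|Tg\|_2$. Moreover,

$$\mathbb E_u\langle u,v_{f_u}\rangle=\frac rn\sum_l\|Tx_l\|_2^2\ge\frac r2.\tag{5.2}$$

By Theorem 2.4, $G$ has an $(r/n)$-net $G'$ in $L_2(X_n)$ with $\log|G'|\le Ci^2\le m$. Let $Z(u)$ be the maximum of $|\langle u,v_g\rangle|/|v_g|$ over $g\in G'$, with $0/0=0$. The coordinates of $u$ are $2m$-wise independent, so $\mathbb EZ^{2m}\le e^m(2m)^m$, and hence $\mathbb EZ^2\le9m$. Since $Z\le\sqrt n$, every $g\in G$ satisfies

$$|\langle u,v_g\rangle|\le Z(u)|v_g|+2r/\sqrt n.$$

Insert the approximation of $f_u$ in (5.2) and apply the Cauchy–Schwarz inequality. This gives

$$\frac r2\le\mathbb E_u\sum_g|a_u(g)|Z(u)|v_g|+\frac{3r}{\sqrt n}\le3\sqrt m\,t+\frac{3r}{\sqrt n}=\frac r4+\frac{3r}{\sqrt n},$$

which is false for large $n$. This proves (5.1).

*Step 3: Return to $G$.* By (5.1) and Theorem 2.4, $G^*$ shatters $n^{1-o(1)}$ members of $G$ at scale $ct$. Their levels lie in a bounded interval, and $t=n^{1-1/p-o(1)}$. Hence $n^{2-1/p-o(1)}$ of the levels lie in one interval of length $ct$. The corresponding members of $G$ are shattered at scale $ct/2$ around a common level.

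We finish with Assouad's argument [4]. Index $2^k$ of these members by the subsets $I\subset[k]$, where $k=(2-1/p-o(1))\log_2n$. For each $l\in[k]$, choose a point at which $g_I$ is above the level by $ct/2$ if $l\in I$, and below it by $ct/2$ otherwise. These $k$ points are $(ct/2)$-shattered by $G$. Finally,

$$\frac k{\log_2(2/ct)}\longrightarrow\frac{2-1/p}{1/p-1}=\frac{2p-1}{1-p}.\qquad\square$$

## VI. Conclusion

For the passage from a class to its convex hull, the critical exponent is $2$. For the reverse problem it is $1$. At and above the rate $1/\varepsilon$ there are convex classes which are, up to constants, their own smallest generators, and networks of fixed depth and arity do not help. For every smaller exponent, a generator of at most logarithmic dimension exists.

Two boundary questions remain. At $p=1/2$, Theorem 5.3 gives a generator of dimension $o(\log(1/\varepsilon))$, and we do not know whether bounded dimension is always possible. For rates such as $\varepsilon^{-1}\log^{-a}(1/\varepsilon)$ with $a>0$, Theorem 5.2 settles approximate generation, but we have not determined the best exact generators.
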